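\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\def\ep{\hbox{ }\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\T}{\mathbb{T}_{m,n}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{On Test Sets for $Q$-Tensors and the Golden Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Huang, Suo and Wang extended a theorem of Aganagi\'c and Cottle by showing that a strong $P_0$-tensor is a $Q$-tensor exactly when it is an $R_0$-tensor. Their proof shows that, in dimension $n$, the $Q$-property of such a tensor follows from the solvability of the tensor complementarity problem for $2^n-1$ fixed vectors $q$. We determine how far this number can be reduced. For every even order $m\geq2$ and every $n\geq 2$, the least number of vectors, chosen independently of the tensor, lies between $\varphi^{n-3}$ and $2n^{m+1}\varphi^n$, where $\varphi=(1+\sqrt5)/2$. Thus, for each fixed even order, including the case of $P_0$-matrices, the exact exponential growth rate is the golden ratio. We also show that positively homogeneous piecewise linear $P_0$-functions need at least $2^n-1$ vectors, that nonnegative tensors of order $m\geq3$ need exactly $n$, and that no countable set of vectors suffices for $P_0$-tensors of even order $m\geq4$.
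\vspace{3mm}

\noindent{\bf Key words:}\hspace{2mm} $Q$-tensor, tensor complementarity problem, strong $P_0$-tensor, $P_0$-matrix, test set
\vspace{3mm}

\noindent{\bf Mathematics Subject Classifications (2020):}\hspace{2mm} 90C33, 15A69, 14P10.
\end{abstract}

\section{Introduction}

Given a mapping $H:\R^n\to\R^n$ and a vector $q\in\R^n$, the complementarity problem NCP$(q,H)$ asks for $x\in\R^n$ with
$$
x\geq0,\qquad H(x)+q\geq0,\qquad x^T(H(x)+q)=0.
$$
When $H(x)=Mx$ for a matrix $M$, this is the linear complementarity problem LCP$(q,M)$ \cite{cps}. When $\A=(a_{i_1\cdots i_m})$ is a real tensor of order $m$ and dimension $n$, and
$$
H_i(x)=(\A x^{m-1})_i:=\sum_{i_2,\ldots,i_m=1}^na_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},
$$
it is the tensor complementarity problem TCP$(q,\A)$. A matrix or tensor whose problem is solvable for all $q$ is called a {\it $Q$-matrix} \cite{murty72} or a {\it $Q$-tensor} \cite{sq}. It has the {\it $R_0$-property} if zero is the only solution for $q=0$.

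Recall that $Q$ and $R_0$ are equivalent for $P_0$-matrices, by a theorem of Aganagi\'c and Cottle \cite{ac}. Huang, Suo and Wang \cite{hsw} showed that the equivalence fails for $P_0$-tensors. They restored it for {\it strong $P_0$-tensors}, those for which $x\mapsto\A x^{m-1}$ is a $P_0$-function on $\R^n$, and for nonnegative tensors. Later work includes the degree-theoretic conditions of Gowda \cite{gowda} and the results of Sharma and Palpandi \cite{sp} on symmetric tensors of low rank.

The argument of \cite{ac,hsw} uses only finitely many vectors $q$. If $\A$ is a strong $P_0$-tensor and TCP$(q,\A)$ is solvable for one $q$ in each of the $2^n-1$ open orthants other than the positive one, then $\A$ is a $Q$-tensor. In this paper, we ask how many of these vectors are really needed. Finite test sets have been studied for the $P$-property of matrices by Murty \cite{murty71}, Tamir \cite{tamir} and Kostreva \cite{kostreva}; see also the counterexamples in \cite{ms}. Those tests concern uniqueness, and their vectors may depend on the matrix. Here only solvability is tested, and the vectors are fixed in advance. To our knowledge, $2^n-1$ was the best available upper bound and no exponential lower bound was known, even for $P_0$-matrices.

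Let $\varphi=(1+\sqrt5)/2$. Our main result, Theorem \ref{thm-main}, states that for even $m\geq2$ and $n\geq2$ the least number $\kappa$ of test vectors for strong $P_0$-tensors satisfies
$$
\varphi^{n-3}\leq\kappa\leq2n^{m+1}\varphi^n.
$$
In particular, $\kappa^{1/n}\to\varphi$ for each fixed even $m$. After the preliminaries of Section 2, we prove the lower bound in Section 3. It comes from explicit tensors indexed by the tilings of a row by squares and dominoes.

The upper bound requires more knowledge of the unsolvable problems. The argument of \cite{ac,hsw} finds one open orthant of unsolvable vectors. In Section 4, we show that, for even order, a minimal such orthant remains unsolvable under a whole family of translations. In Section 5, we deduce that a minimal orthant with $k$ negative coordinates gives unsolvable vectors in $2^{k-1}$ orthants, with absolute values taken from a fixed list. This yields the upper bound.

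In Section 6, we consider piecewise linear $P_0$-functions, for which no saving on $2^n-1$ is possible, and three other classes treated in \cite{hsw}: nonnegative tensors, $P_0$-tensors and copositive tensors. Section 7 contains the conclusions.

Throughout, $m,n\geq2$, $[n]:=\{1,\ldots,n\}$, and $\T$ is the set of real tensors of order $m$ and dimension $n$. We write $r^+=\max\{r,0\}$, $r^-=\max\{-r,0\}$ and $\supp x=\{i:x_i\neq0\}$, and $e$ denotes a vector of ones. For $I\subseteq[n]$, we identify $\R^I$ with $\{x\in\R^n:\supp x\subseteq I\}$ and abbreviate $I\setminus\{t\}$ to $I-t$. The {\it restriction} of $H$ to $\R^I$ is the mapping $x\in\R^I\mapsto H_I(x)$. The principal submatrix of the Jacobian indexed by $I$ is $H'(x)[I]$, and an empty determinant equals $1$. Finally,
$$
O_I:=\{q\in\R^n:\ q_i<0\ \text{for}\ i\in I,\ \ q_i>0\ \text{for}\ i\notin I\}.
$$

\section{Preliminaries}

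This section collects the definitions and known facts that we use. It ends with a sufficient condition for a whole orthant to be unsolvable.

\begin{Definition}
A mapping $H:\R^n\to\R^n$ {\bf reverses} a pair $x\neq y$ if
$$
(x_i-y_i)[H_i(x)-H_i(y)]<0\quad\text{for every $i$ with }x_i\neq y_i.
$$
It is a {\bf $P_0$-function} if it reverses no pair. A tensor $\A\in\T$ is a {\bf strong $P_0$-tensor} {\rm\cite{hsw}}, written $\A\in SP_0$, if $x\mapsto\A x^{m-1}$ is a $P_0$-function.
\end{Definition}

For $m=2$ these are exactly the $P_0$-matrices. The class of $P_0$-functions is preserved by adding to $H_i$ a nondecreasing function of $x_i$. It is also preserved by fixing some variables and deleting the corresponding components. If $H$ is a $P_0$-function and $\varepsilon>0$, then $x\mapsto H(x)+\varepsilon x$ is injective.

\begin{Definition}
Let $U(\A)$ be the set of $q\in\R^n$ for which TCP$(q,\A)$ has no solution. A set $T\subseteq\R^n$ is a {\bf test set} for a class ${\cal C}\subseteq\T$ if $T$ meets $U(\A)$ for every $\A\in{\cal C}$ that is not a $Q$-tensor. The least cardinality of a test set is denoted by $\kappa({\cal C})$.
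\end{Definition}

\begin{Definition}
A set $I\subseteq[n]$ is {\bf $H$-invariant} if $H(\R^I)\subseteq\R^I$.
\end{Definition}

An intersection of invariant sets is invariant, so every index set lies in a smallest invariant set.

\begin{Proposition}\label{pro-known}
The following statements are true.
\begin{itemize}
\item[(i)] If $\A\in\T\cap SP_0$, then $\A\in R_0$ if and only if $\A\in Q$.
\item[(ii)] The Jacobian of a polynomial $P_0$-function is everywhere a $P_0$-matrix.
\item[(iii)] An injective polynomial mapping $\R^n\to\R^n$ is surjective.
\item[(iv)] If $X\subseteq\R^n$ is semialgebraic and unbounded, there is a vector $z(\tau)$ of real Laurent series, with finitely many negative powers and convergent for small $\tau\neq0$, such that $z(\tau)\in X$ for small $\tau>0$ and $\|z(\tau)\|\to\infty$ as $\tau\to0$.
\item[(v)] Let $V$ be a real algebraic set of dimension $d$ and $h:V\to\R^d$ a polynomial mapping. For all $c$ outside a proper algebraic subset of $\R^d$, the sets $h^{-1}(c)$ are finite and their cardinalities have the same parity.
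\end{itemize}
\end{Proposition}

Here (i) is \cite[Theorem 3.1]{hsw}, or \cite{ac} when $m=2$; (ii) is from \cite{mr}; and (iii) is from \cite{br}. Statement (iv) is the analytic curve selection lemma \cite{bcr}, applied after the inversion $z\mapsto z/\|z\|^2$. Statement (v) is the existence of the degree modulo $2$ \cite{ak}: the generic fibres of the complexification have a constant finite cardinality, and their nonreal points occur in conjugate pairs.

We often combine (ii) with the expansion
\begin{equation}\label{E-det}
\det(M+\operatorname{diag}(\delta))=\sum_{I}\det M[I]\prod_{i\notin I}\delta_i,
\end{equation}
whose terms are all nonnegative when $M$ is a $P_0$-matrix and $\delta\geq0$. In particular, the determinant is positive when $\delta>0$.

\begin{Lemma}\label{lem-basic}
Let $H$ be a polynomial $P_0$-function.
\begin{itemize}
\item[(i)] If $H'(z)$ is nonsingular and $H(y)=H(z)$, then $y=z$.
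\item[(ii)] If $I$ is $H$-invariant and $z_kH_k(z)<0$ for all $k\in\supp z\setminus I$, then $z\in\R^I$.
\end{itemize}
\end{Lemma}
{\bf Proof.} (i) For small $\varepsilon>0$, the implicit function theorem gives a solution $z^\varepsilon$ of $H(x)+\varepsilon(x-y)=H(z)$, with $z^\varepsilon\to z$ as $\varepsilon\to0$. The point $y$ solves the same equation. By injectivity $z^\varepsilon=y$, and so $y=z$.

(ii) By Proposition \ref{pro-known}(iii), some $p\in\R^I$ satisfies $H_I(p)+p_I=H_I(z)+z_I$. The product $(z_i-p_i)[H_i(z)-H_i(p)]$ equals $-(z_i-p_i)^2$ for $i\in I$, and $z_iH_i(z)$ for $i\notin I$. Since $H$ reverses no pair, $z=p$. \ep

The next result is a slight extension of the key step in \cite{ac} and \cite[Theorem 3.1]{hsw}, where $\xi$ solves the problem with $q=0$.

\begin{Theorem}\label{thm-orthant}
Let $H$ be a $P_0$-function that is positively homogeneous of positive degree. Suppose that $0\neq\xi\geq0$, that $H_i(\xi)\leq0$ when $\xi_i>0$, and that $H_i(\xi)\geq0$ when $\xi_i=0$. Put
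$$
Z:=\{i:\ \xi_i>0,\ H_i(\xi)=0\}.
$$
Then NCP$(q,H)$ is unsolvable for every $q\in O_Z$.
\end{Theorem}
{\bf Proof.} Suppose that $y$ is a solution, and take $s$ so large that $s\xi_i>y_i$ on $\supp\xi$. For $i\in Z$, we have $H_i(s\xi)=0<-q_i\leq H_i(y)$. For $i\in\supp\xi\setminus Z$, we have $H_i(s\xi)\to-\infty$ as $s\to\infty$. If $\xi_i=0<y_i$, then $H_i(y)=-q_i<0\leq H_i(s\xi)$. Hence $H$ reverses the pair $s\xi,y$ for large $s$, a contradiction. \ep

\section{A lower bound within the class of strong $P_0$-tensors}

Proposition \ref{pro-known}(i) and Theorem \ref{thm-orthant} give the following finite form of the results of \cite{ac,hsw}.

\begin{Proposition}\label{pro-old}
If $\A\in\T\cap SP_0$ is not a $Q$-tensor, then $O_W\subseteq U(\A)$ for some nonempty $W\subseteq[n]$. Hence $\kappa(\T\cap SP_0)\leq2^n-1$.
\end{Proposition}

For odd $m$ the question is trivial, by the sign argument that also excludes $P$-tensors of odd order \cite{yy}. A solution $x$ of TCP$(-e,\A)$ would be nonzero and satisfy $\A(-x)^{m-1}=\A x^{m-1}>0$, so the pair $-x,0$ would be reversed. Thus no strong $P_0$-tensor of odd order is a $Q$-tensor, and $\{-e\}$ is a test set.

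For even $m$, exponentially many vectors are needed. Tile the cells $3,\ldots,n$ by squares $\{i\}$ and dominoes $\{u,u+1\}$. Let $P$ be the set of cells covered by squares and $N$ the set of left cells of the dominoes. The {\it blocks} $(Y,l)$ of the tiling are $(P,2)$ and the pairs $(\{u\},u+1)$ with $u\in N$. Write $p_Y(x)=\sum_{i\in Y}x_i$.

\begin{Example}\label{exam-tiling}
For a tiling as above, define $M\in\R^{n\times n}$ by
$$
(Mx)_1=p_P(x)+\sum_{u\in N}(x_1-x_u)
$$
and, for every block $(Y,l)$,
$$
(Mx)_i=x_l\quad(i\in Y),\qquad(Mx)_l=x_1-p_Y(x)+x_l.
$$
Let $m$ be even and $a_{ii_2\cdots i_m}=M_{ii_2}\cdots M_{ii_m}$. Then $\A\in SP_0$ and
\begin{equation}\label{E-tiling}
\emptyset\neq U(\A)\subseteq\{q:\ q_i\geq0\ \text{for}\ i\in P,\ \ q_u<0\ \text{for}\ u\in N\}.
\end{equation}
\end{Example}

Let us verify these claims. We have $(\A x^{m-1})_i=((Mx)_i)^{m-1}$, so $\A$ is a matrix based tensor in the sense of Gowda \cite[Section 4]{gowda}. Since $m-1$ is odd, $\A$ and $M$ reverse the same pairs. Moreover, TCP$(q,\A)$ is the LCP for $M$ and the vector $(q_i^{1/(m-1)})$, which has the same signs as $q$. We may therefore assume that $m=2$.

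First, suppose that $z\neq0$ and $z_i(Mz)_i<0$ for all $i\in\supp z$. Consider a block with $z_Y\neq0$. Then $z_l\neq0$, and every nonzero $z_i$ with $i\in Y$ has the sign opposite to that of $z_l$. So does $p_Y(z)$. From $z_l(z_1-p_Y(z)+z_l)<0$ we obtain
$$
p_Y(z)\,(z_1-p_Y(z))>0.
$$
If $z_1=0$, it follows that $z_Y=0$ in every block; then $z_l(Mz)_l=z_l^2$ forces $z=0$. Hence $z_1\neq0$, and every $p_Y(z)$ lies in the closed interval between $0$ and $z_1$. This gives $z_1(Mz)_1\geq0$, a contradiction. So $M$ is a $P_0$-matrix.

Second, let $\xi$ equal $1$ on $\{1\}\cup N$ and $0$ elsewhere. Then $M\xi$ is the second unit vector, so $\xi$ solves LCP$(0,M)$. By Theorem \ref{thm-orthant}, $U(\A)\neq\emptyset$.

Third, fix $q$. For $s\geq0$, define $x(s)$ by $x_1=s$ and the following rule in each block.
\begin{itemize}
\item[C1.] If $q_i\geq0$ for all $i\in Y$, put $x_Y=0$ and $x_l=(s+q_l)^-$.
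\item[C2.] Otherwise fix $j\in Y$ minimizing $q_j$. Put $x_j=(s+q_l-q_j)^+$, $x_l=\max\{-q_j,-s-q_l\}$, and $x_i=0$ for $i\in Y-j$.
\end{itemize}
Let $w(s)=Mx(s)+q$. In C1 we have $w_Y\geq0$ and $w_l=(s+q_l)^+$. In C2 we have $w_l=0$ and $w_i\geq w_j=(s+q_l-q_j)^-$ for $i\in Y$. So $x(s)$ satisfies the conditions of LCP$(q,M)$ at every index other than $1$. The remaining component
$$
w_1(s)=q_1+p_P(x(s))+\sum_{u\in N}(s-x_u(s))
$$
is continuous. As $s\to\infty$, each of its terms is eventually constant or tends to $+\infty$. Some term tends to $+\infty$ if $q_i<0$ for some $i\in P$, or if $q_u\geq0$ for some $u\in N$. In that case either $w_1(0)\geq0$ or $w_1(s)=0$ for some $s>0$, and the problem is solvable. This proves (\ref{E-tiling}).

Let ${\rm Fib}_k$ be the Fibonacci numbers, with ${\rm Fib}_1={\rm Fib}_2=1$.

\begin{Theorem}\label{thm-lower}
If $m$ is even, every test set for $\T\cap SP_0$ contains vectors with at least ${\rm Fib}_{n-1}\geq\varphi^{n-3}$ different sign patterns.
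\end{Theorem}
{\bf Proof.} There are ${\rm Fib}_{n-1}$ tilings of $n-2$ cells. At the first cell where two tilings differ, one has a square and the other begins a domino. By (\ref{E-tiling}), no sign pattern occurs in the unsolvable sets of both tensors. A test set must meet all these nonempty sets. \ep

\section{Unsolvable problems within the class of strong $P_0$-tensors}

In this section, $m$ is even, $\A\in\T\cap SP_0$ is not a $Q$-tensor, and $F(x):=\A x^{m-1}$.

\begin{Definition}
A {\bf core} of $\A$ is an inclusion-minimal set $W\subseteq[n]$ with $O_W\subseteq U(\A)$.
\end{Definition}

A core exists by Proposition \ref{pro-old}. It is nonempty because zero is a solution whenever $q>0$. We fix a core $W$ and put $K:=[n]\setminus W$.

Our aim is to show that $O_W-F(x)\subseteq U(\A)$ for every $x\in\R^W$. If $F$ is linear and $\xi$ is a solution for $q=0$ with support $W$, this follows by replacing $s\xi$ with $x+s\xi$ in the proof of Theorem \ref{thm-orthant}. For a tensor we have no such control of $F(x+s\xi)$. We shall instead follow an algebraic curve of approximate solutions to $+\infty$ and continue it analytically to $-\infty$.

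For $\eta>0$, define
$$
G_i(x):=F_i(x)\quad(i\in W),\qquad G_k(x):=F_k(x)+\eta x_k^{m-1}\quad(k\in K).
$$
For $t\in W$ and $\varepsilon\geq0$, let $G^{t,\varepsilon}$ be obtained from $G$ by adding $\varepsilon x_t^{m-1}$ to $G_t$. All these mappings come from strong $P_0$-tensors. We write $q=(a,b)$ with $a=q_W$ and $b=q_K$.

\begin{Lemma}\label{lem-core}
(i) If $a<0$ and $b\geq0$, then NCP$((a,b),G)$ is unsolvable.

\noindent(ii) If $\xi\neq0$ solves NCP$(0,G^{t,\varepsilon})$, then $\varepsilon=0$ and $\xi_W>0$.
\end{Lemma}
{\bf Proof.} (i) Let $y$ be a solution. Increase $b_k$ by $\eta y_k^{m-1}$ if $y_k>0$, and by $1$ if $y_k=0$. This gives a vector $q\in O_W$ for which $y$ solves TCP$(q,\A)$, a contradiction.

(ii) Theorem \ref{thm-orthant} applies to $F$ and $\xi$. Its set $Z$ is contained in $W\cap\supp\xi$, and $t\notin Z$ if $\varepsilon>0$. The minimality of $W$ gives $Z=W$. \ep

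Fix $b\in\R^K$. For $W\subseteq B\subseteq[n]$, put
$$
V_B:=\{z\in\R^B:\ z_B>0,\ \ G_k(z)=-b_k\ \text{for}\ k\in B\setminus W\}.
$$
We call $a\in\R^W$ {\it regular} if the following hold for every such $B$.
\begin{itemize}
\item[(G1)] If $z\in V_B$ and $G_W(z)=-a$, then $\det G'(z)[B]\neq0$.
\item[(G2)] For each $t\in W$, the coordinate $z_t$ takes only finitely many values on the set of $z\in V_B$ with $G_{W-t}(z)=-a_{W-t}$ and $\det G'(z)[B-t]=0$.
\end{itemize}

Regular vectors are dense for every $b$. Indeed, $G'(z)[B\setminus W]$ is nonsingular on $V_B$ by (\ref{E-det}), so $V_B$ is empty or a manifold of dimension $|W|$. The determinants in (G1) and (G2) vanish exactly at the critical points of the mappings $G_W$ and $(G_{W-t},z_t)$ on $V_B$, respectively. By Sard's theorem, their critical values form semialgebraic sets of measure zero. This settles (G1) for almost every $a$. If (G2) fails, the second set of critical values contains an interval above $-a_{W-t}$. By Fubini's theorem, this happens only for a null set of vectors $a$.

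\begin{Lemma}\label{lem-curve}
Let $a$ be regular, let $q=(a,b)$, and suppose that NCP$(q,G)$ is unsolvable. For every $t\in W$, there are $B\supseteq W$ and a vector $z(\tau)\in\R^B$ of Laurent series as in Proposition \ref{pro-known}(iv) with the following properties.
\begin{itemize}
\item[(i)] For small $\tau>0$, the point $z(\tau)$ has support $B$, solves NCP$(q,G^{t,\varepsilon})$ for some $\varepsilon=\varepsilon(\tau)>0$, and satisfies $\det G'(z(\tau))[B-t]\neq0$.
\item[(ii)] For small $\tau$ of either sign, $G_{B-t}(z(\tau))=-q_{B-t}$.
\item[(iii)] For every $i\in W$, we have $z_i(\tau)\to+\infty$ as $\tau\downarrow0$ and $z_i(\tau)\to-\infty$ as $\tau\uparrow0$.
\end{itemize}
\end{Lemma}
{\bf Proof.} By Lemma \ref{lem-core}(ii) and Proposition \ref{pro-known}(i), NCP$(q,G^{t,\varepsilon})$ is solvable for all $\varepsilon\in(0,1]$. The union of these solution sets is unbounded, since otherwise a limit as $\varepsilon\to0$ would solve NCP$(q,G)$. So the points of this union with some fixed support $B$ form an unbounded semialgebraic set. Proposition \ref{pro-known}(iv) gives a curve
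$$
z(\tau)=\tau^{-p}(\xi+O(\tau)),\qquad p\geq1,\quad\xi\neq0,
$$
which lies in this set for small $\tau>0$. By homogeneity, $\xi$ solves NCP$(0,G^{t,\varepsilon})$ for some $\varepsilon\in[0,1]$. Hence $\xi_W>0$ and $B\supseteq W$. Since $z_t(\tau)\to\infty$, condition (G2) gives (i). The equations in (ii) hold for small $\tau>0$, so they hold identically.

For (iii), it suffices to make $p$ odd. An analytic change of parameter, preserving its sign, gives $z_t(\tau)=\tau^{-p}$. As long as all exponents occurring in $z(\tau)$ are even, we take $\tau^2$ as the new parameter. After finitely many steps an odd exponent occurs, so that $z(-\tau)\neq z(\tau)$ for small $\tau>0$. Suppose that $p$ is now even. Then these two points have the same coordinate $z_t$ and the same value of $G_{B-t}$. With $z_t$ fixed, $G_{B-t}$ is a $P_0$-function of $z_{B-t}$, and its Jacobian at $z(\tau)$ is nonsingular. This contradicts Lemma \ref{lem-basic}(i). \ep

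We also need the fact that a nonzero root forces certain Jacobian minors to vanish everywhere.

\begin{Lemma}\label{lem-minor}
Let $H$ be a homogeneous polynomial $P_0$-function on $\R^B$. Suppose that $H(\zeta)=0$ with $C:=\supp\zeta\neq\emptyset$, and that $B$ is the only $H$-invariant set containing $C$. Then $\det H'(x)[E]\equiv0$ whenever $C\subseteq E\subseteq B$.
\end{Lemma}
{\bf Proof.} Put $D=B\setminus C$. First, we show that the open set
$$
X:=\{p\in\R^B:\ p_kH_k(p)<0\ \text{for all}\ k\in D\}
$$
is nonempty. Take a maximal $I\supseteq C$ for which some $p\in\R^I$ satisfies $p_kH_k(p)<0$ for all $k\in I\setminus C$; the set $C$ itself qualifies. If $I\neq B$, then $I$ is not invariant, so some $H_l$ with $l\notin I$ is not identically zero on $\R^I$. Perturb $p$ within $\R^I$ so that $H_l(p)\neq0$, and then give $p_l$ a small value of the opposite sign. This contradicts maximality. So $X\neq\emptyset$.

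Second, suppose that $\det H'(x)[E]\not\equiv0$, and choose $p\in X$ where it is nonzero. Put $\delta_k=-H_k(p)/p_k>0$ for $k\in D$, $\delta_C=0$, and $\tilde H(x)=H(x)+\operatorname{diag}(\delta)x$. By (\ref{E-det}), $\tilde H'(p)$ is nonsingular, and $\tilde H'(x)[D]$ is nonsingular for every $x$. Therefore
$$
V:=\{x\in\R^B:\ \tilde H_D(x)=0\}
$$
is a real algebraic set of dimension $|C|$ containing $p$. By the inverse function theorem and Lemma \ref{lem-basic}(i), every $c$ near $H_C(p)$ has exactly one preimage under $H_C:V\to\R^C$.

Finally, let $c_i\zeta_i>0$ for all $i\in C$, and suppose that $c$ has a preimage $z\in V$. Then $z_kH_k(z)=-\delta_kz_k^2$ for $k\in D$, while $(z_i-s\zeta_i)H_i(z)<0$ for $i\in C$ and large $s$. Since $H(s\zeta)=0$, the pair $z,s\zeta$ is reversed, which is impossible. Thus one nonempty open set of vectors $c$ has one preimage each, and another has none. This contradicts Proposition \ref{pro-known}(v). \ep

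We can now prove the translation property.

\begin{Theorem}\label{thm-translate}
Let $m$ be even, let $\A\in\T\cap SP_0$ not be a $Q$-tensor, and let $W$ be a core of $\A$. If $x\in\R^W$ and $\A x^{m-1}+q\in O_W$, then TCP$(q,\A)$ is unsolvable.
\end{Theorem}
{\bf Proof.} Suppose that $\bar y$ is a solution. Choose $\eta>0$ so small that
\begin{equation}\label{E-b}
b_k:=q_k-\eta\bar y_k^{m-1}>-F_k(x)\qquad(k\in K).
\end{equation}
We keep $\eta$ and $b$ fixed. Since $\bar y$ solves NCP$((q_W,b),G)$, the set
$$
{\cal S}:=\{a\in\R^W:\ a<-F_W(x)\ \text{and NCP}((a,b),G)\ \text{is solvable}\}
$$
is nonempty. We divide the argument into three steps.

(a) {\it Let $a\in{\cal S}$ and $t\in W$. If $a'$ is regular, $a'<-F_W(x)$, and $a'_i>a_i$ for all $i\in W-t$, then $a'\in{\cal S}$.}

Suppose not. Let $y$ solve NCP$((a,b),G)$, and let $B$ and $z=z(\tau)$ be given by Lemma \ref{lem-curve} for $(a',b)$ and $t$. Take $\tau>0$ small, so that $z_W>y_W$. For $k\in K$, complementarity gives $(z_k-y_k)[G_k(z)-G_k(y)]\leq0$. Hence $(z_k-y_k)[F_k(z)-F_k(y)]<0$ unless $z_k=y_k$. For $i\in W-t$, we have $F_i(z)=-a_i'<-a_i\leq F_i(y)$. As $F$ does not reverse the pair $z,y$, it follows that $F_t(z)\geq F_t(y)$, and so
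$$
F_t(x)<-a_t\leq F_t(z(\tau))\leq-a'_t.
$$
The Laurent series $F_t(z(\tau))$ therefore has no pole, and it has the same limit from both sides of $0$. Together with Lemma \ref{lem-curve}(ii), this shows that $\lim_{\tau\to0}F_i(z(\tau))>F_i(x)$ for every $i\in W$.

Let $x'\in\R^B$ agree with $x$ on $W$ and equal $-\delta$ on $B\setminus W$. By (\ref{E-b}) and continuity, for small $\delta>0$ we have
$$
\lim_{\tau\to0}F_i(z(\tau))>F_i(x')\quad(i\in W),\qquad-b_k<F_k(x')\quad(k\in B\setminus W).
$$
Now let $\tau\uparrow0$, and recall that $F_k(z)=-b_k-\eta z_k^{m-1}$ for $k\in B\setminus W$.
\begin{itemize}
\item For $i\in W$, eventually $z_i<x_i'$ and $F_i(z)>F_i(x')$.
\item If $k\in B\setminus W$ and $z_k\to-\infty$, then $F_k(z)\to+\infty$, since $m-1$ is odd. So eventually $z_k<x'_k$ and $F_k(z)>F_k(x')$.
\item For any other $k\in B\setminus W$, the coordinate $z_k$ has a limit in $[0,+\infty]$, because it is a Laurent series that is positive for small $\tau>0$. So eventually $z_k>x'_k$ and $F_k(z)<F_k(x')$.
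\end{itemize}
Both points vanish outside $B$. Hence $F$ reverses the pair $z,x'$, a contradiction.

(b) {\it For every large $R$, the set ${\cal S}$ contains a regular vector $a^R$ with all entries in $(-R,-R+1)$.}

Take $R$ with $(-R+1)e<-F_W(x)$. Start from any member of ${\cal S}$, and apply (a) once for each $t\in W$. At each application, move the $t$-th entry into $(-R,-R+1)$ and increase the other entries slightly. This is possible because regular vectors are dense.

(c) We derive a contradiction. Let $y^R$ solve NCP$((a^R,b),G)$. Then $u^R:=R^{-1/(m-1)}y^R$ solves NCP$((a^R,b)/R,G)$. We have $(a^R,b)/R\to(-e,0)$, and this limit is unsolvable by Lemma \ref{lem-core}(i). So $\|u^R\|\to\infty$. Along a sequence of values of $R$, the support of $u^R$ is a fixed set $B$ and $u^R/\|u^R\|\to\xi$. Then $\xi$ solves NCP$(0,G)$ and $G_B(\xi)=0$. By Lemma \ref{lem-core}(ii), $W\subseteq\supp\xi\subseteq B$.

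Let $H$ be the restriction of $G$ to $\R^B$, and let $I\supseteq\supp\xi$ be $H$-invariant. Since $x\in\R^W\subseteq\R^I$, we have $F_k(x)=H_k(x)=0$ for $k\in B\setminus I$. For these $k$, (\ref{E-b}) gives $b_k>0$, and hence
$$
y_k^RH_k(y^R)=-b_ky_k^R<0.
$$
Lemma \ref{lem-basic}(ii) gives $I=B$. By Lemma \ref{lem-minor}, $\det H'\equiv0$. This contradicts (G1) at the point $y^R$. \ep

The next theorem ensures that there are many different translations.

\begin{Theorem}\label{thm-root}
Let $m$ be even, let $\A\in\T\cap SP_0$ not be a $Q$-tensor, and let $W$ be a core of $\A$. If $0\neq\zeta\in\R^W$ and $\A\zeta^{m-1}=0$, then $\supp\zeta=W$.
\end{Theorem}
{\bf Proof.} Suppose that $C:=\supp\zeta\neq W$, and let $I$ be the smallest $F$-invariant set containing $C$. Take $\eta=1$, $b=0$ and a regular $a<0$. By Lemma \ref{lem-core}(i), Lemma \ref{lem-curve} applies for every $t\in W$. Each of its curves satisfies
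\begin{equation}\label{E-resist}
z_kF_k(z)=-z_k^m\qquad(k\in K)
\end{equation}
for both signs of $\tau$. There are two cases.

Case 1. $W\not\subseteq I$. Choose $t\in C$ and small $\tau<0$. For $i\in W\setminus I$ we have $i\neq t$, so $z_i<0$ and $F_i(z)=-a_i>0$. With (\ref{E-resist}), Lemma \ref{lem-basic}(ii) gives $z\in\R^I$, a contradiction.

Case 2. $W\subseteq I$. Choose $t\in W\setminus C$ and small $\tau>0$. By (\ref{E-resist}) and Lemma \ref{lem-basic}(ii), $B\subseteq I$. Let $H$ be the restriction of $G$ to $\R^I$. Then $H(\zeta)=0$. Every $H$-invariant subset of $I$ is also $F$-invariant, so $I$ is the only one containing $C$. Since $C\subseteq B-t$, Lemma \ref{lem-minor} gives $\det G'(z)[B-t]=0$. This contradicts Lemma \ref{lem-curve}(i). \ep

\section{An upper bound within the class of strong $P_0$-tensors}

To use Theorem \ref{thm-translate}, we need a translation that is large, with prescribed signs, in $|W|-1$ coordinates and small in the others. The following lemma provides it. Its proof borrows two known ideas. A generic rescaling of coordinates moves an algebraic cone close to a union of coordinate subspaces, as in the theory of logarithmic limit sets \cite{bergman}. A dimension count lets a short list serve a whole algebraic family, as in \cite{hs}.

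\begin{Lemma}\label{lem-scale}
Let $m$ be even. There is a set ${\cal R}$ of at most $n^m$ positive vectors in $\R^n$ with the following property. Let $0\leq d<n$, and let $f:\R^d\to\R^n$ be a homogeneous polynomial mapping of degree $m-1$ with $f(x)\neq0$ for all real $x\neq0$. Then there are $\rho\in{\cal R}$, a set $S\subseteq[n]$ with $|S|=d$, and $x\in\R^d$ such that
\begin{equation}\label{E-scale}
f_i(x)=2\rho_i\quad(i\in S),\qquad|f_j(x)|\leq\rho_j/2\quad(j\notin S).
\end{equation}
\end{Lemma}
{\bf Proof.} The case $d=0$ is trivial, so let $d\geq1$. For $0\leq\theta<1$, consider the closed cone
$$
{\cal K}_\theta:=\{v\in\C^n:\ |v_i|>\theta\|v\|_\infty\ \text{for at most $d$ indices }i\}.
$$
As $\theta\downarrow0$, these cones decrease to ${\cal K}_0$, the union of the $d$-dimensional coordinate subspaces. Below, $S$ ranges over the $d$-element subsets of $[n]$, and $S^c=[n]\setminus S$.

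(a) {\it Choice of $\theta$.} Fix $L\in\R^{d\times n}$ and $c\in\R^d$ such that all $d\times d$ minors of $(L\ c)$ are nonzero. Let $L_S$ consist of the columns indexed by $S$, and put $c^S=L_S^{-1}c$. By Cramer's rule, $c^S$ has no zero entry. Choose $R\geq4$ so that every $c^S$ lies in the connected open set
$$
\Delta:=\{v\in\C^d:\ 1/R<|v_i|<R\ \text{for all}\ i\}.
$$
The open sets $\Pi_S:=\{v\in\C^n:\ v_S\in\Delta,\ \|v_{S^c}\|_\infty<1/R\}$ are pairwise disjoint. For all small $\theta>0$, the following hold:
\begin{itemize}
\item[(K1)] $Lv\neq0$ for $0\neq v\in{\cal K}_\theta$, and every $v\in{\cal K}_\theta$ with $Lv=c$ lies in some $\Pi_S$;
\item[(K2)] $\theta R<1/R$, and $c^S-L_S^{-1}L_{S^c}u\in\Delta$ for all $S$ and all complex $u$ with $\|u\|_\infty\leq\theta R$.
\end{itemize}
For (K1), note that $L$ has no nonzero root in ${\cal K}_0$. By compactness, $\|Lv\|\geq\gamma\|v\|$ on ${\cal K}_\theta$ for some $\gamma>0$ and all small $\theta$. The solutions of $Lv=c$ in ${\cal K}_\theta$ are thus bounded, and as $\theta\downarrow0$ they can accumulate only at the points with $v_S=c^S$ and $v_{S^c}=0$. Fix one $\theta>0$ that works for all $1\leq d<n$.

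(b) {\it Choice of ${\cal R}$.} Put $r=n^m$. The complex homogeneous mappings $f:\C^d\to\C^n$ of degree $m-1$ form a space of dimension at most $nd^{m-1}<r$. For subsets $T_1,\ldots,T_r\subseteq[n]$ of size $d+1$, consider the polynomial mapping
$$
(f,x^1,\ldots,x^r)\mapsto(f_{T_1}(x^1),\ldots,f_{T_r}(x^r))\in\C^{(d+1)r}.
$$
Its domain has dimension less than $(d+1)r$, so some nonzero polynomial $\Psi$ in the variables $v_{ij}$, $i\in T_j$, vanishes on its image. Fix one $\Psi$ for each of the finitely many choices of $d,T_1,\ldots,T_r$.

Take real numbers $\omega_{ij}$ ($i\in[n]$, $j\in[r]$) that are linearly independent over $\mathbb Q$, and put $\rho^j_i=\Lambda^{\omega_{ij}}$. On the region
\begin{equation}\label{E-annulus}
\theta\rho_i^j\leq|v_{ij}|\leq\rho_i^j\qquad(i\in T_j,\ j\in[r]),
\end{equation}
the absolute values of the terms of $\Psi$ are, up to constant factors, distinct powers of $\Lambda$. For large $\Lambda$ one term dominates, so no $\Psi$ vanishes on its region. Fix such a $\Lambda$, and let ${\cal R}=\{\rho^1,\ldots,\rho^r\}$.

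For every $f$ there is $\rho\in{\cal R}$ such that $g:=(f_i/\rho_i)_{i\in[n]}$ maps $\C^d$ into ${\cal K}_\theta$. Otherwise, for each $j$, homogeneity gives a point $x^j$ at which the numbers $|f_i(x^j)|/\rho^j_i$ have maximum $1$ and at least $d+1$ of them exceed $\theta$. These points give a zero of some $\Psi$ in (\ref{E-annulus}), which is impossible.

(c) {\it The case in which $f$ has no nonzero complex root.} Take $\rho$ and $g$ from (b). The sets $\Omega_S:=g^{-1}(\Pi_S)\subseteq\C^d$ are bounded, open, pairwise disjoint and closed under complex conjugation. By (K1), $Lg$ has no nonzero root. B\'ezout's theorem shows that $Lg(x)=c$ has $(m-1)^d$ solutions, counted with multiplicity, and (K1) places them in the sets $\Omega_S$. Since $(m-1)^d$ is odd, some $\Omega_S$ contains an odd number of them. So the Brouwer degree
\begin{equation}\label{E-degree}
\deg\big(g_S+\lambda L_S^{-1}L_{S^c}g_{S^c},\ \Omega_S,\ c^S\big)
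\end{equation}
is odd for $\lambda=1$.

On the closure of $\Omega_S$ we have $\|g\|_\infty\leq R$, and the $d$ coordinates in $S$ have modulus at least $1/R>\theta R$. Since $g$ takes values in ${\cal K}_\theta$, it follows that $\|g_{S^c}\|_\infty\leq\theta R<1/R$ there. Hence $g_S(\partial\Omega_S)\subseteq\partial\Delta$. By (K2), the degree (\ref{E-degree}) is defined and constant for $0\leq\lambda\leq1$. As $\Delta$ is connected and contains $e$, the degree $\deg(g_S,\Omega_S,e)$ is odd.

The solutions of $g_S(x)=e$ in $\Omega_S$ form a compact analytic subset of $\C^d$, so there are finitely many. Their total multiplicity is odd, and conjugate solutions have equal multiplicities. Hence one solution is real. At this point $\|g_{S^c}\|_\infty<1/4$, and multiplying the point by $2^{1/(m-1)}$ gives (\ref{E-scale}).

(d) {\it The general case.} The resultant of $f_1,\ldots,f_d$ is a nonzero polynomial in their coefficients. So $f$ is a limit of real mappings $f^\nu$ of the same degree without nonzero complex roots. Apply (c) to each of them, and pass to a subsequence with the same $\rho$ and $S$. Since $f$ has no nonzero real root, $\|f^\nu(x)\|\geq\gamma\|x\|^{m-1}$ on $\R^d$ for some $\gamma>0$ and all large $\nu$. The points $x^\nu$ are therefore bounded, and any limit point satisfies (\ref{E-scale}). \ep

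For $W\subseteq[n]$, let $\sigma^W\in\{-1,1\}^n$ be the sign vector of $O_W$. Write $\sigma\circ\rho=(\sigma_i\rho_i)_{i\in[n]}$.

\begin{Theorem}\label{thm-cube}
Let $m$ be even, let $\A\in\T\cap SP_0$ not be a $Q$-tensor, and let $W$ be a core of $\A$. There are $\rho\in{\cal R}$ and $S\subseteq[n]$ with $|S|=|W|-1$ such that $\sigma\circ\rho\in U(\A)$ for every $\sigma\in\{-1,1\}^n$ that agrees with $\sigma^W$ outside $S$.
\end{Theorem}
{\bf Proof.} Fix $t\in W$, and put $f(x)=\sigma^W\circ\A x^{m-1}$ for $x\in\R^{W-t}$. By Theorem \ref{thm-root}, $f$ has no nonzero real root. Take $\rho$, $S$ and $x$ from Lemma \ref{lem-scale}, and let $q=\sigma\circ\rho$. Then
$$
\sigma_i^W(\A x^{m-1}+q)_i=f_i(x)+\sigma_i^W\sigma_i\rho_i\geq
\begin{cases}2\rho_i-\rho_i&\text{if }i\in S,\\-\rho_i/2+\rho_i&\text{if }i\notin S.\end{cases}
$$
So $\A x^{m-1}+q\in O_W$, and Theorem \ref{thm-translate} applies. \ep

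We now obtain the main result.

\begin{Theorem}\label{thm-main}
For every even $m\geq2$ and every $n\geq2$,
$$
\varphi^{n-3}\leq{\rm Fib}_{n-1}\leq\kappa(\T\cap SP_0)\leq2n^{m+1}\varphi^n.
$$
Moreover, the test sets giving the upper bound can be chosen within a family of at most $2n\varphi^n$ open orthants that does not depend on $m$.
\end{Theorem}
{\bf Proof.} The lower bound is Theorem \ref{thm-lower}. For the upper bound, consider all the subcubes
$$
\{\sigma\in\{-1,1\}^n:\ \sigma_i=\sigma_i^W\ \text{for}\ i\notin S\},\qquad\emptyset\neq W\subseteq[n],\quad|S|=|W|-1.
$$
There are at most $3^n$ distinct subcubes. Choose the entries of $\sigma$ independently, equal to $1$ with probability $\varphi^{-1}$ and to $-1$ with probability $\varphi^{-2}$; these numbers sum to $1$. The probability that $\sigma$ lies in a given subcube of the above form is
$$
\varphi^{-(n-|S|)-|W\setminus S|}\geq\varphi^{-n+|S|-|W|}=\varphi^{-n-1}.
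$$
Draw $\lfloor2n\varphi^n\rfloor$ such vectors independently. The probability that they miss one of these subcubes is at most
$$
3^n\exp\big(-2n/\varphi+\varphi^{-n-1}\big).
$$
This is less than $1$ for $n\geq2$, because $2/\varphi-\ln3>0.13$ and $\varphi^{-3}<0.24$. Hence some set $\Sigma$ of at most $2n\varphi^n$ sign vectors, depending only on $n$, meets them all. By Theorem \ref{thm-cube}, $\{\sigma\circ\rho:\sigma\in\Sigma,\ \rho\in{\cal R}\}$ is a test set. \ep

\section{$P_0$-functions, nonnegative tensors and $P_0$-tensors}

In this section, three constructions show that the rate $\varphi$ does not carry over to neighbouring classes.

First, the upper bound depends on the mapping being polynomial. For homogeneous $P_0$-functions in general, the number $2^n-1$ cannot be reduced at all.

\begin{Example}\label{exam-pl}
Let $T\subseteq\R^n$ have fewer than $2^n-1$ elements. Choose a nonempty $J\subseteq[n]$ that differs from $\{i:q_i<0\}$ for every $q\in T$, and choose $t\in J$. Define
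$$
H_i(x)=x_i\quad(i\notin J),\qquad H_u(x)=(x_u-x_t)^+\quad(u\in J-t),
$$
$$
H_t(x)=\sum_{u\in J-t}(x_t-x_u)^++\lambda\sum_{i\notin J}x_i.
$$
Then $H$ is a continuous, positively homogeneous, piecewise linear $P_0$-function. For large $\lambda$, NCP$(q,H)$ is solvable for all $q\in T$ and unsolvable for all $q\in O_J$.
\end{Example}

To check this, suppose that $H$ reverses $x,y$, and put $z=x-y$. Then $z_i=0$ for $i\notin J$. If $z_u\neq0$ with $u\in J-t$, then $z_u(z_u-z_t)<0$. It follows that $z_t\neq0$ and $z_t(z_t-z_u)\geq0$ for all $u\in J-t$. So $z_t[H_t(x)-H_t(y)]\geq0$, a contradiction. Thus $H$ is a $P_0$-function. It vanishes at the indicator vector of $J$, so $O_J$ is unsolvable by Theorem \ref{thm-orthant}.

Now let $q\in T$ and $s\geq0$. Put $x_t=s$ and $x_i=q_i^-$ for $i\notin J$. For $u\in J-t$, put $x_u=0$ if $q_u\geq0$, and $x_u=s-q_u$ otherwise. The complementarity conditions hold at all indices other than $t$, and
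$$
H_t(x)+q_t=q_t+\lambda\sum_{i\notin J}q_i^-+s\,|\{u\in J-t:\ q_u\geq0\}|.
$$
By the choice of $J$, this is nonnegative for all $q\in T$ once $\lambda$ and $s$ are large. As in Example \ref{exam-tiling}, a suitable $s$ gives a solution.

Second, for nonnegative tensors, the other class in which \cite{hsw} proves the equivalence of $Q$ and $R_0$, very few vectors are needed. The upper bound below is a restatement of the theorem of Song and Qi \cite{sq} that a nonnegative tensor is a $Q$-tensor exactly when all $a_{i\cdots i}$ are positive.

\begin{Proposition}
If $m\geq3$ and ${\cal C}$ is the class of nonnegative tensors in $\T$, then $\kappa({\cal C})=n$.
\end{Proposition}
{\bf Proof.} For $q\in O_{\{i\}}$, any solution has support $\{i\}$, so solvability forces $a_{i\cdots i}>0$. Hence $n$ vectors suffice. Conversely, for each $i$ take a nonnegative tensor with
$$
(\A x^{m-1})_i=x_i\sum_{j\neq i}x_j^{m-2},\qquad(\A x^{m-1})_j=x_j^{m-1}\quad(j\neq i).
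$$
A solution must have $x_j=(q_j^-)^{1/(m-1)}$ for $j\neq i$, and so $U(\A)=\{q:\ q_i<0,\ q_j\geq0\ \text{for}\ j\neq i\}$. These $n$ sets are pairwise disjoint. \ep

Third, recall from \cite{hsw} that $\A$ is a {\it $P_0$-tensor} if every $x\neq0$ has an index $i$ with $x_i\neq0$ and $x_i(\A x^{m-1})_i\geq0$. It is {\it copositive} if $x^T\A x^{m-1}\geq0$ for all $x\geq0$. In these classes the $Q$-property can fail on a single ray.

\begin{Example}\label{exam-ray}
Let $m\geq4$ be even and $0<p\in\R^n$. Take $\A\in\T$ with
$$
\A x^{m-1}=h(x)\,x,\qquad h(x)=\|x\|_2^{m-4}\big(\|p\|_2^2\|x\|_2^2-(p^Tx)^2\big).
$$
Then $\A$ is a copositive $P_0$-tensor, and $U(\A)=\{-sp:s>0\}$.
\end{Example}

Indeed, $h\geq0$, which gives the first assertion, and $h$ vanishes exactly on the line through $p$. If $q\geq0$, then zero is a solution. If $q^-$ is not a multiple of $p$, then $h(q^-)^{-1/(m-1)}q^-$ is a solution. In the remaining case $q=-sp$ with $s>0$. A solution would then be positive and satisfy $h(x)x=sp$, which is impossible.

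Since $n\geq2$, there are uncountably many such rays, and a test set must meet each of them. This proves the following result.

\begin{Proposition}
For even $m\geq4$, neither the $P_0$-tensors nor the copositive tensors in $\T$ have a countable test set.
\end{Proposition}

\section{Conclusions}

The proofs of the Aganagi\'c--Cottle theorem and of its extension by Huang, Suo and Wang test solvability at $2^n-1$ vectors. We showed that, for strong $P_0$-tensors of any fixed even order, the least number of fixed test vectors is $\varphi^n$ up to a factor polynomial in $n$. The two bounds reflect the same balance. In Example \ref{exam-tiling}, forcing one more nonnegative sign uses one coordinate, while forcing one more negative sign uses two. In Theorem \ref{thm-cube}, every negative sign of a core beyond the first leaves one sign free. We also showed that this rate is not shared by piecewise linear $P_0$-functions, by nonnegative tensors of order at least three, or by $P_0$-tensors of even order at least four. The polynomial factor in Theorem \ref{thm-main} remains undetermined, and in particular we do not know whether it must depend on the order.

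\end{document}
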